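# Finite-time stochastic control beyond the one-sided Lipschitz condition: A stability criterion and sharp estimates for control time and energy consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Zhou showed that a radial noise feedback of gain $k$ drives a system with one-sided Lipschitz constant $L$ to the origin in finite time when $k^2>2L$, and they bounded the mean control time. We improve both the hypothesis and the bound for the same controller. For a locally Lipschitz drift vanishing at the origin, finite-time stability holds if and only if the system under linear noise feedback almost surely does not escape to infinity. In the one-sided Lipschitz class with $k^2>2L$, we compute the worst-case mean time and energy exactly. More generally, $L$ can be replaced in the gain condition by a growth rate at infinity, so that Lorenz and Hindmarsh–Rose systems synchronize in finite time for every positive gain. For drifts of the form $Ax+O(\|x\|^\theta)$ at infinity, with $\theta<1$, finite-time stability holds exactly when $k^2\ge2\max\operatorname{Re}\operatorname{spec}A$. The mean time is finite from every initial state exactly when this inequality is strict.

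**Keywords:** finite-time stability, stabilization by noise, critical gain, control time, energy consumption

## 1. Introduction

A feedback law for a complex dynamical system is judged by the gain it requires, the time it takes and the energy it spends. For deterministic closed-loop control, Sun et al. (2017) studied these quantities for a feedback that is linear far from the target and follows a fractional power near it.

Noise can also act as the controller. Feedback through the diffusion term can stabilize an unstable equilibrium (Mao, 1994; Appleby et al., 2008) and synchronize chaotic systems (Lin and Chen, 2006). In these works the convergence is asymptotic. Zhang et al. (2022) estimated the time and energy that linear and neural noise controllers need to reach a small ball around the target.

Lyapunov criteria for reaching the target itself were given by Yin et al. (2011) and Yu et al. (2019), and the latter show that noise can cause finite-time stability. Hong et al. (2024) obtained finite-time extinction for stochastic partial differential equations with nonlinear noise. The closest work to ours is Peng and Zhou (2023), who placed a radial version of the feedback of Sun et al. in the diffusion term. Assuming $\langle x,f(x)\rangle\le L\|x\|^2$ and $k^2>2L$, they proved finite-time stability and bounded the mean time and energy. They called for more accurate estimates, noting that their time bound does not depend on the steepness exponent over most of its range. They also observed numerically that Hindmarsh–Rose neurons synchronize, a case outside their theorem.

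We keep their controller and improve their main theorem in four ways.

1. For locally Lipschitz drifts vanishing at the origin, we give a necessary and sufficient condition for finite-time stability (Theorem 1).
2. Under their assumptions, we find the best possible bound on the mean time. It grows like $(k^2-2L)^{-1}$ near the critical gain, whereas theirs grows like $(k^2-2L)^{-2}$. No noise controller of at most the same amplitude has a smaller worst case (Theorem 2).
3. We replace $L$ by a growth rate at infinity $\Lambda\le L$, which can be negative for chaotic systems. For $k^2>2\Lambda$, the control time has an exponential moment (Theorem 3).
4. For drifts that are linear up to a term of sublinear power growth, we determine the critical gain of each individual system and the behaviour at that gain (Theorem 4).

Theorem 5 gives the corresponding results for the energy.

Several tools are classical. Lemma 2 uses the Green function of a one-dimensional diffusion (Karatzas and Shreve, 1991, Section 5.5). Combining recurrence with local attraction is an idea from Khasminskii (2012). For a linear drift under linear noise, the spectral threshold for exponential stability is well known from the explicit solution. The critical case of Theorem 4 uses Williams' time reversal of Brownian motion.

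Section 2 describes the model. Section 3 states the results and applies them to stabilization and synchronization. Section 4 compares the stochastic and deterministic schemes, Section 5 contains the proofs, and Section 6 concludes.

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|_F$ for the Frobenius norm, and $\log^+r=\max\{\log r,0\}$. The process $B_t$ is a scalar Brownian motion on a filtered probability space satisfying the usual conditions. Constants $C$ may change from line to line. They may depend on the drift and the parameters, but not on the initial state.

## 2. Model Formulation

Fix a gain $k>0$ and a steepness exponent $\alpha\in(0,1)$. We study the system
$$
dx_t=f(t,x_t)\,dt+u(x_t)\,dB_t,\qquad x_0\in\mathbb R^n\setminus\{0\},\tag{1}
$$
with the controller of Peng and Zhou,
$$
u(x)=h(\|x\|)\frac{x}{\|x\|},\qquad h(r)=k\max\{r,r^\alpha\}.\tag{2}
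$$
Time dependence is allowed in $f$ in order to cover synchronization. The following condition is assumed throughout.

**Condition 1** (Local Lipschitz condition). The field $f$ is continuous and $f(t,0)=0$. For every $m>0$ there is $K_m$ such that $\|f(t,x)-f(t,y)\|\le K_m\|x-y\|$ for all $t\ge0$ and $\|x\|,\|y\|\le m$.

The next two conditions are used only where stated.

**Condition 2** (One-sided Lipschitz condition). For some $L>0$, $\langle x,f(t,x)\rangle\le L\|x\|^2$ for all $t$ and $x$.

**Condition 3** (Asymptotic linearity). There are a matrix $A$ and constants $b>0$, $\theta\in[0,1)$ such that $\|f(t,x)-Ax\|\le b\|x\|^\theta$ for all $t\ge0$ and $\|x\|\ge1$. The largest real part of an eigenvalue of $A$ is denoted by $\lambda$.

Put $r_t=\|x_t\|$. The coefficients of (1) are locally Lipschitz away from the origin, so there is a unique solution up to
$$
\zeta=\lim_{j\to\infty}\zeta_j,\qquad \zeta_j=\inf\{t\ge0:r_t\notin(1/j,j)\}.
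$$
The *control time* is $\tau=\zeta$ if $\zeta<\infty$ and $x_t\to0$ as $t\uparrow\zeta$, and $\tau=\infty$ otherwise. At time $\tau$ the controller is switched off and the state stays at the origin. A solution *escapes* if its norm tends to infinity at the end of its lifetime, which may be finite or infinite.

**Definition 1.** System (1) is *finite-time stable* if $\mathbb P(\tau<\infty)=1$ for every initial time and state. In that case, its $L^q$ *energy* is $\mathcal E_q=\int_0^\tau\|u(x_t)\|^q\,dt$ for $q>0$.

All our hypotheses are preserved by forward time shifts, so we state the estimates for initial time zero. The upper bounds extend to random initial states by conditioning.

Outside the unit ball, (1) agrees with the linear feedback system
$$
d\tilde x_t=f(t,\tilde x_t)\,dt+k\tilde x_t\,dB_t.\tag{3}
$$
The two systems therefore take the same time $\sigma\in[0,\infty]$ to reach the closed unit ball.

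**Definition 2.** A *gauge* is a positive function $N\in C^2(\mathbb R^n\setminus\{0\})$ with $N(sx)=sN(x)$ for $s>0$. A *centre* is a $C^1$ curve $c:[0,\infty)\to\mathbb R^n$ with $c$ and $\dot c$ bounded. The *growth rate at infinity* of $f$ is
$$
\Lambda(f)=\inf_{N,c}\ \limsup_{\|x\|\to\infty}\ \sup_{t\ge0}\frac{\langle\nabla N(x-c(t)),f(t,x)\rangle}{N(x-c(t))}\in[-\infty,\infty].
$$

**Remark 1.** The rate $\Lambda$ does not depend on the values of $f$ on any bounded set of states. Condition 2 gives $\Lambda\le L$, by taking $N=\|\cdot\|$ and $c=0$. Condition 3 gives $\Lambda\le\lambda$. Indeed, for $\ell>\lambda$ the Lyapunov equation for $A-\ell I$ provides a positive definite $P$ with $\langle Px,Ax\rangle\le\ell\langle Px,x\rangle$, and we take $N(x)=\langle Px,x\rangle^{1/2}$.

## 3. Realization of Stabilization and Synchronization

### 3.1. Stabilization

We state the results here and prove them in Section 5. The first shows that escape is the only way in which the controller can fail.

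**Theorem 1.** *Assume Condition 1.*

*(i) Almost surely, either $\tau<\infty$ or the solution of (1) escapes.*

*(ii) System (1) is finite-time stable if and only if the solution of (3) escapes with probability zero for every initial time and state. In particular, finite-time stability does not depend on $\alpha$.*

*(iii) The mean $\mathbb E\tau$ is bounded on bounded sets of initial states, uniformly in the initial time, if and only if $\mathbb E\sigma$ is. In that case, $\mathbb E\sigma\le\mathbb E\tau\le\mathbb E\sigma+C$.*

Under Condition 2, put
$$
\nu=2L/k^2,\qquad\beta=2-2\alpha.
$$
For $0\le q<1-\nu$, define $\Phi_q$ by $\Phi_q(0)=0$ and
$$
\Phi_q'(y)=2k^{q-2}\begin{cases}\dfrac{e^{\nu(1-y^\beta)/\beta}}{1-\nu-q}+\displaystyle\int_y^1z^{\alpha q+\beta-2}e^{\nu(z^\beta-y^\beta)/\beta}\,dz,&0<y\le1,\\[3mm]\dfrac{y^{q-1}}{1-\nu-q},&y\ge1.\end{cases}\tag{4}
$$
Lemma 3 below shows that, for $r\ge1$,
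$$
\Phi_q(r)=2k^{q-2}\left[\frac{\int_1^ry^{q-1}dy}{1-\nu-q}+\sum_{j=0}^\infty\frac{\nu^j}{\prod_{i=1}^j(1+i\beta)}\left(\frac1{1-\nu-q}+\frac1{\alpha q+(j+1)\beta}\right)\right].\tag{5}
$$

**Theorem 2.** *System (1) is finite-time stable for every $f$ satisfying Conditions 1 and 2 if and only if $k^2\ge2L$. When $k^2>2L$, the following statements hold.*

*(i) For every such $f$,*
$$
\mathbb E\tau\le\Phi_0(\|x_0\|)\le\frac{2}{k^2-2L}\left(\log^+\|x_0\|+1+\frac1{2-2\alpha}\right).\tag{6}
$$
*The first inequality is an equality for $f(x)=Lx$, for every $n$ and $x_0$.*

*(ii) Suppose that $dx_t=Lx_t\,dt+U_t\,dW_t$, where $W$ is a Brownian motion of any finite dimension and $U$ is progressively measurable with $\|U_t\|_F\le h(\|x_t\|)$. Then the mean time to reach the origin is at least $\Phi_0(\|x_0\|)$.*

*(iii) Put $\gamma_*=(k^2-2L)^2/(8k^2)$. Then $\mathbb Ee^{\gamma_*\tau}<\infty$ for every $f$ satisfying Conditions 1 and 2. For $f(x)=Lx$ and $\|x_0\|>1$, this fails for every larger exponent.*

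**Remark 2.** For $\|x_0\|\ge1$, the bound in Theorem 1 of Peng and Zhou (2023) can be written as
$$
\frac2{k^2-2L}\left(\log\|x_0\|+\frac1{1-\nu-p}+\frac1p\right),\qquad p=\min\Big\{\beta,\frac{1-\nu}2\Big\}.
$$
This is strictly larger than even the right-hand side of (6), and the ratio tends to infinity as $k^2\downarrow2L$. By (5), the exact worst case $\Phi_0(r)$ is strictly increasing in $\alpha$ on all of $(0,1)$ when $r\ge1$. This supplies the dependence on $\alpha$ that their estimate misses.

The next theorem removes Condition 2.

**Theorem 3.** *Assume Condition 1 and $k^2>2\Lambda$, where $\Lambda=\Lambda(f)$. Then (1) is finite-time stable. For every $\ell\in(\Lambda,k^2/2)$ and every $q\in(0,1-2\Lambda/k^2)$, there are $C,\gamma>0$ such that*
$$
\mathbb E\tau\le\frac{2\log^+\|x_0\|}{k^2-2\ell}+C,\qquad \mathbb Ee^{\gamma\tau}\le C(1+\|x_0\|^q).
$$
*If $\Lambda\le0$, these conclusions hold for every $k>0$.*

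For asymptotically linear systems, the threshold and the coefficient of the logarithm can be determined exactly. Under Condition 3, fix a unit left eigenvector $\phi\in\mathbb C^n$ of $A$, with $\phi^*A=(\lambda+\mathrm i\omega)\phi^*$. Fix also a unit vector $v\in\mathbb R^n$ with $\phi^*v\ne0$. Almost every direction $v$ qualifies.

**Theorem 4.** *Assume Conditions 1 and 3. System (1) is finite-time stable if and only if $k^2\ge2\lambda$. For the initial state $x_0=sv$, the following statements hold.*

*(i) If $k^2<2\lambda$, then $\mathbb P(\tau=\infty)\to1$ as $s\to\infty$.*

*(ii) If $k^2=2\lambda$, then $\tau<\infty$ almost surely, but $\mathbb E\tau=\infty$ for all large $s$.*

*(iii) If $k^2>2\lambda$, then Theorem 3 applies, and $\mathbb E\tau/\log s\to2/(k^2-2\lambda)$ as $s\to\infty$.*

We turn to the energy.

**Theorem 5.** *Assume Condition 1 and let $q>0$.*

*(i) Assume Condition 2 and $k^2>2L$. If $q<1-\nu$, then $\mathbb E\mathcal E_q\le\Phi_q(\|x_0\|)$, with equality for $f(x)=Lx$. If $q\ge1-\nu$ and $f(x)=Lx$, then $\mathbb E\mathcal E_q=\infty$.*

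*(ii) If $k^2>2\Lambda$ and $q<1-2\Lambda/k^2$, then $\mathbb E\mathcal E_q\le C(1+\|x_0\|^q)$.*

*(iii) Assume Condition 3 and $k^2>2\lambda$. Then $\mathbb E\mathcal E_q$ is finite for every initial state if and only if $q<1-2\lambda/k^2$.*

In particular, the restriction $q<2-2\alpha$ in Theorem 2 of Peng and Zhou is unnecessary. The systems in the following examples are taken from their paper.

**Example 1.** Let $n=1$, $f(x)=2x$, $\alpha=1/2$ and $x_0=10$. Formula (5) gives $\mathbb E\tau\approx0.406$ for $k=5$ and $\mathbb E\tau\approx19.8$ for $k=2.1$. The earlier bounds are approximately $0.673$ and $221.1$.

**Example 2.** Consider the neural network
$$
f(x)=-\begin{pmatrix}1&2\\3&4\end{pmatrix}x+\begin{pmatrix}3&3\\1&3\end{pmatrix}\begin{pmatrix}\tanh x_1\\\tanh2x_2\end{pmatrix}.
$$
Condition 3 holds with $\theta=0$ and $\lambda=(\sqrt{33}-5)/2$. Hence the network is finite-time stable if and only if
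$$
k\ge(\sqrt{33}-5)^{1/2}\approx0.863.
$$
The sufficient condition obtained by Peng and Zhou is $k>4$.

**Example 3.** Consider the Lorenz field
$$
f(x)=\big(a_1(x_2-x_1),\ a_2x_1-x_1x_3-x_2,\ x_1x_2-a_3x_3\big)^\top,\qquad a_1,a_2,a_3>0.
$$
With the usual centre $c=(0,0,a_1+a_2)^\top$,
$$
\langle x-c,f(x)\rangle=-a_1x_1^2-x_2^2-a_3x_3^2+a_3(a_1+a_2)x_3.
$$
Thus $\Lambda\le-\min\{a_1,1,a_3\}<0$, and every $k>0$ gives finite-time stability. When $k^2<2\min\{a_1,1,a_3\}$, even the quadratic energy $\mathcal E_2$ has finite mean.

### 3.2. Synchronization

Let $f:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz, not necessarily with $f(0)=0$. Consider the drive and response systems
$$
\dot\xi_t=f(\xi_t),\qquad dy_t=f(y_t)\,dt+u(y_t-\xi_t)\,dB_t.
$$
The error $z_t=y_t-\xi_t$ solves (1) with drift $F(t,z)=f(\xi_t+z)-f(\xi_t)$.

**Corollary 1.** *If $\xi$ is bounded and $k^2>2\Lambda(f)$, then the conclusions of Theorems 3 and 5(ii) hold for $z_t$, with $\Lambda=\Lambda(f)$. If $\Lambda(f)<0$, this applies to every drive trajectory and every $k>0$.*

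**Example 4.** The Hindmarsh–Rose field, with $\epsilon>0$, is
$$
f(x)=\big(x_2-x_1^3+3x_1^2-x_3+3,\ \ 1-5x_1^2-x_2,\ \ \epsilon(4x_1+6.4-x_3)\big)^\top.
$$
For $N(x)^2=x_1^2+x_2^2/25+x_3^2/(4\epsilon)$, we find
$$
N\langle\nabla N,f\rangle=-x_1^4-\frac{x_1^2x_2}5-\frac{x_2^2}{25}-\frac{x_3^2}4+3x_1^3+x_1x_2+3x_1+\frac{x_2}{25}+1.6x_3.
$$
Since $x_1^2|x_2|/5\le x_1^4/2+x_2^2/50$ and $|x_1x_2|\le25x_1^2+x_2^2/100$, this is at most $C-\delta\|x\|^2$ for some $\delta>0$. Hence $\Lambda(f)<0$. Two such neurons therefore synchronize in finite time almost surely, for every $k>0$ and all initial states. This proves the behaviour that Peng and Zhou observed numerically.

## 4. Comparison with Deterministic Scheme

The deterministic counterpart of (1) is $\dot x=f(x)-u(x)$. Under Condition 2 its worst case is again $f(x)=Lx$. For $k>L$ and $r=\|x_0\|\ge1$, direct integration gives the worst-case time
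$$
\frac{\log r}{k-L}+\frac1{L(1-\alpha)}\log\frac k{k-L}.
$$
This is of order $k^{-1}$ for large $k$, whereas $\Phi_0(r)$ is of order $k^{-2}$.

The schemes also differ for small gains. For the scalar field $f(x)=x-x^3$ we have $\Lambda=-\infty$, so the stochastic scheme succeeds for every $k>0$. The deterministic scheme fails for $k<3/8$, because $f(1/2)-u(1/2)>0$. Our constants grow as $k\downarrow0$, so we do not claim that a weak gain acts quickly.

The energy comparison can favour the deterministic scheme. For $f(x)=Lx$ and $k>\max\{L,\sqrt{2L}\}$, all its $L^q$ energies are finite. By Theorem 5(i), the stochastic scheme has infinite mean energy for every $q\ge1-2L/k^2$, including $q=1$ and $q=2$.

## 5. Analytical Validation

The generator of (1) is
$$
\mathscr LV=\partial_tV+\langle\nabla V,f\rangle+\tfrac12u^\top\nabla^2V\,u.
$$
Since $u(x)$ is parallel to $x$, a function $G$ of $r=\|x\|$ satisfies
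$$
\mathscr LG=\frac{\langle x,f(t,x)\rangle}{r}G'(r)+\frac12h(r)^2G''(r).\tag{7}
$$
For $M\ge0$, put $\mathscr A_MG=MrG'+\frac12h^2G''$. If $G'\ge0$, then $\mathscr LG\le\mathscr A_MG$ wherever $\langle x,f\rangle\le Mr^2$.

We first record a standard supermartingale argument.

**Lemma 1.** *Let $V\ge0$ be of class $C^{1,2}$ on $[0,\infty)\times(\mathbb R^n\setminus\{0\})$.*

*(a) If $\mathscr LV\le-w$ for a measurable $w\ge0$, then $\mathbb E\int_0^\zeta w(t,x_t)\,dt\le V(0,x_0)$. Moreover, $V(t,x_t)$ almost surely has a finite limit as $t\uparrow\zeta$, and its mean number of upcrossings of $[a,a']\subset(0,\infty)$ is at most $a/(a'-a)$.*

*(b) If $V\ge1$ and $\mathscr LV\le-\gamma V$ with $\gamma>0$, then $\mathbb Ee^{\gamma\zeta}\le V(0,x_0)$.*

*Proof.* Apply Itô's formula up to $j\wedge\zeta_j$, where the stochastic integral is a martingale. The integral bound follows by monotone convergence. The stopped processes are nonnegative supermartingales, so Doob's inequality gives the upcrossing bound uniformly in $j$. The limit therefore exists, and it is finite by Fatou's lemma. For (b), apply the same stopping argument to $e^{\gamma t}V$. ∎

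For a continuous $w:[0,\infty)\to[0,\infty)$, define
$$
S_M(y)=\int_0^y\frac{2Mz}{h(z)^2}\,dz,\qquad G_{M,w}(r)=\int_0^r\!\!\int_y^\infty\frac{2w(z)}{h(z)^2}e^{S_M(z)-S_M(y)}\,dz\,dy.
$$

**Lemma 2.** *(a) If the inner integral converges at infinity, then $G=G_{M,w}$ belongs to $C[0,\infty)\cap C^2(0,\infty)$ and satisfies*
$$
G(0)=0,\qquad G'\ge0,\qquad G''\le0,\qquad\mathscr A_MG=-w.
$$
*If $w$ has compact support, then $G$ is bounded.*

*(b) Under Condition 1 alone, for every $R>0$ there is a bounded nondecreasing function $G_R\ge0$ in $C[0,\infty)\cap C^2(0,\infty)$ that is strictly increasing on $[0,R]$ and satisfies*
$$
\mathscr LG_R\le-\mathbf 1_{\{\|x\|\le R\}}\qquad\text{for all }t\ge0,\ x\ne0.\tag{8}
$$

*Proof.* (a) Since $\alpha<1$, the function $S_M$ is finite and $\int_0^1\int_y^1z^{-2\alpha}dz\,dy=1/\beta<\infty$. Thus $G$ is finite and continuous at zero. Differentiation gives $G''=-2(w+MrG')/h^2$, which yields the stated relations. If $w$ vanishes beyond some point, so does $G'$.

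(b) Take $w(r)=\min\{1,(R+1-r)^+\}$, $M=K_{R+1}$ and $G_R=G_{M,w}$. For $r\le R+1$ we have $\langle x,f\rangle\le Mr^2$, so $\mathscr LG_R\le-w$. For $r>R+1$ the function $G_R$ is constant, so $\mathscr LG_R=0$ whatever the drift. Finally, $G_R'>0$ on $(0,R+1)$. ∎

Inequality (8) holds on the whole space without any growth assumption. Adding a multiple of $G_R$ to a Lyapunov function therefore repairs it on a ball, without harming it elsewhere.

**Lemma 3.** *Let $k^2>2L$ and $q\ge0$. If $q<1-\nu$, then $G_{L,h^q}=\Phi_q$ and (5) holds. If $q\ge1-\nu$, then $G_{L,h^q}(r)=\infty$ for $r>0$.*

*Proof.* We have $S_L(y)=\nu y^\beta/\beta$ for $y\le1$, and $S_L(y)=\nu/\beta+\nu\log y$ for $y\ge1$. For $z\ge1$ the inner integrand is thus proportional to $z^{q-2+\nu}$. This gives the convergence criterion and (4).

Expanding the exponential and using $\int_0^1(1-s^\beta)^jds=j!\,\beta^j/\prod_{i=1}^j(1+i\beta)$, we get
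$$
J(a):=\int_0^1e^{a(1-s^\beta)/\beta}ds=\sum_{j=0}^\infty\frac{a^j}{\prod_{i=1}^j(1+i\beta)}.
$$
Integrate (4) over $(0,1)$, exchange the two integrals and substitute $y=zs$. The result is
$$
\Phi_q(1)=2k^{q-2}\left[\frac{J(\nu)}{1-\nu-q}+\int_0^1z^{\alpha q+\beta-1}J(\nu z^\beta)\,dz\right].
$$
Termwise integration gives (5). ∎

### 5.1. Criterion for Finite-Time Stability

*Proof of Theorem 1.* (i) Apply Lemma 1(a) to (8). Almost surely, for every integer $R\ge1$, the process $G_R(r_t)$ converges as $t\uparrow\zeta$ and $\int_0^\zeta\mathbf 1_{\{r_t\le R\}}dt<\infty$. Each $G_R$ is nondecreasing and is strictly increasing on $[0,R]$, so $r_t$ converges in $[0,\infty]$.

If the limit is infinite, the solution escapes. If it is finite, the path is bounded, and the finite occupation times force $\zeta<\infty$. Then $r_{\zeta_j}=1/j$ for all large $j$, so the limit is zero and $\tau=\zeta<\infty$.

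(ii) An escaping path stays outside the closed unit ball from some rational time in its lifetime onward. By the Markov property, (1) therefore escapes with probability zero from all initial data if and only if
$$
\mathbb P(\sigma=\infty\text{ and the solution escapes})=0\quad\text{for every initial time and every }\|x_0\|>1.\tag{9}
$$
The same equivalence holds for (3). Statement (9) is identical for the two systems, since they coincide until $\sigma$. Part (i) now gives (ii).

(iii) Since $\sigma\le\tau$, only one implication needs proof. Suppose that $\mathbb E\sigma$ has the stated boundedness. Let $m^*$ be its supremum over all initial times and all states of norm $2$.

After time $\sigma$, consider the successive excursions that begin when $r_t$ reaches $2$ and end when it returns to $1$. Each is preceded by an upcrossing of $[G_2(1),G_2(2)]$ by $G_2(r_t)$. Their mean number is therefore at most $n^*=G_2(1)/(G_2(2)-G_2(1))$. By the strong Markov property, their mean total duration is at most $m^*n^*$.

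In particular, there are finitely many excursions and each of them ends. The solution thus does not escape, and $\tau=\zeta$. At all other times after $\sigma$ we have $r_t\le2$. Hence (8) gives
$$
\mathbb E\tau\le\mathbb E\sigma+m^*n^*+\sup G_2.\qquad∎
$$

### 5.2. Estimation of Control Time

*Proof of Theorem 2.* Under Condition 2, Itô's formula for (3) gives
$$
\log\|\tilde x_t\|\le\log\|x_0\|+(L-k^2/2)t+kB_t,
$$
with equality for $f(x)=Lx$. If $k^2\ge2L$, the right-hand side is locally bounded and has lower limit $-\infty$, so there is no escape. If $k^2<2L$ and $f(x)=Lx$, the solution of (3) escapes almost surely. The first assertion follows from Theorem 1(ii). From now on let $k^2>2L$, so that $\tau=\zeta$.

**I: The upper bound.** Lemmas 2 and 3 give $\mathscr L\Phi_0\le\mathscr A_L\Phi_0=-1$. Hence $\mathbb E\tau\le\Phi_0(r_0)$ by Lemma 1. Using $\prod_{i=1}^j(1+i\beta)\ge(1+\beta)^j$ in (5), we obtain
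$$
\Phi_0(1)\le\frac2{k^2}\,\frac{1+\beta}{1+\beta-\nu}\left(\frac1{1-\nu}+\frac1\beta\right)=\frac2{k^2-2L}\left(1+\frac1\beta\right).
$$
Together with (5) and the monotonicity of $\Phi_0$, this proves (6).

**II: The lower bound.** Let $x_t$ be as in (ii), with hitting time $\tau$ of the origin. We may assume that $\tau<\infty$ almost surely. Let $w\ge0$ be continuous with compact support, and put $G=G_{L,w}$ and $e_t=x_t/r_t$. The Itô drift of $G(r_t)$ is
$$
Lr_tG'+\frac12G''\,\|U_t^\top e_t\|^2+\frac{G'}{2r_t}\big(\|U_t\|_F^2-\|U_t^\top e_t\|^2\big).
$$
Since $G'\ge0$, $G''\le0$ and $\|U_t^\top e_t\|\le\|U_t\|_F\le h(r_t)$, this is at least $\mathscr A_LG=-w$. Therefore
$$
G(r_0)\le\mathbb EG(r_{j\wedge\zeta_j})+\mathbb E\int_0^\tau w(r_t)\,dt.
$$
The first term on the right tends to zero by bounded convergence. Letting $w$ increase to $h^q$ gives
$$
\mathbb E\int_0^\tau h(r_t)^q\,dt\ge G_{L,h^q}(r_0),\qquad q\ge0.\tag{10}
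$$
The case $q=0$ proves (ii). Taking $U_t=u(x_t)$ proves the equality in (i).

**III: The exponential moment.** Put $p=(1-\nu)/2$, so that $\gamma_*=k^2p^2/2$. Then
$$
(\mathscr A_L+\gamma_*)r^p=-\tfrac12p(1-p)k^2\,(r^{p-\beta}-r^p)\,\mathbf 1_{\{r<1\}}.
$$
Choose $0<d<\min\{1,\beta\}$ and a nonnegative $\eta\in C^2(0,\infty)$ that equals $1+r^d$ on $(0,1/4]$ and vanishes on $[1/2,\infty)$. As $r\downarrow0$, the negative multiple of $r^{d-\beta}$ in $\mathscr A_L\eta$ dominates. Hence $(\mathscr A_L+\gamma_*)\eta\le0$ on some interval $(0,\varepsilon]$ with $\varepsilon\le1/4$.

On $[\varepsilon,1/2]$, the function $(\mathscr A_L+\gamma_*)r^p$ is bounded above by a negative constant. For large $K$, the function $V=\eta+Kr^p$ therefore satisfies $V\ge1$, $V'\ge0$ and $\mathscr A_LV\le-\gamma_*V$ on $(0,\infty)$. Lemma 1(b) gives $\mathbb Ee^{\gamma_*\tau}\le V(r_0)$.

For $f(x)=Lx$ and $r_0>1$, the time $\sigma\le\tau$ is the first zero of $\log r_0-(k^2/2-L)t+kB_t$. Its inverse Gaussian density is asymptotic to a positive multiple of $t^{-3/2}e^{-\gamma_*t}$. No larger exponent is therefore possible. ∎

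*Proof of Theorem 3.* Choose $N$ and $c$ for which the upper limit in Definition 2 is less than $\ell$. Homogeneity gives $\langle\nabla N(y),y\rangle=N(y)$ and $\nabla^2N(y)y=0$. It also shows that $\nabla N$ is bounded and that $\nabla^2N(y)=O(\|y\|^{-1})$.

Write $N$ for $N(x-c(t))$. As $\|x\|\to\infty$, uniformly in $t$, the function $N$ is comparable to $\|x\|$, and
$$
\partial_tN=O(1),\qquad\langle\nabla N,x\rangle=N+O(1),\qquad x^\top\nabla^2N\,x=c^\top\nabla^2N\,c=O(\|x\|^{-1}).
$$
Since $u(x)=kx$ outside the unit ball, for all large $\|x\|$ we get
$$
\mathscr L\log N=\frac{\langle\nabla N,f\rangle}N-\frac{k^2}2+o(1)\le\ell-\frac{k^2}2,\tag{11}
$$
$$
\frac{\mathscr LN^q}{qN^q}=\frac{\langle\nabla N,f\rangle}N+\frac{(q-1)k^2}2+o(1)\le\ell+\frac{(q-1)k^2}2.\tag{12}
$$
Let $\chi(x)\in[0,1]$ be a smooth function that equals $1$ for large $\|x\|$. Let it vanish on a ball so large that $N\ge1$ on its support for all $t$. Choose $R$ so that $\chi=1$ and (11), (12) hold for $\|x\|>R$. By Condition 1, both $\mathscr L(\chi\log N)$ and $\mathscr L(\chi N^q)$ are bounded on $\{\|x\|\le R\}$, uniformly in $t$.

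By (8) and (11), for large $K$ the function
$$
V=\frac{2\chi\log N}{k^2-2\ell}+KG_R
$$
satisfies $\mathscr LV\le-1$ everywhere. Lemma 1 shows that $V(t,x_t)$ has a finite limit, which excludes escape. Hence $\tau=\zeta$ by Theorem 1(i), and $\mathbb E\tau\le V(0,x_0)$. This is the first estimate.

For the second, repeat the construction with $\ell>\Lambda$ so small that $\ell+(q-1)k^2/2<0$. Put $V_q=1+\chi N^q+KG_R$. For large $K$ and some $\delta>0$, (8) and (12) give $\mathscr LV_q\le-1$ for $\|x\|\le R$ and $\mathscr LV_q\le-\delta N^q$ for $\|x\|>R$. Since $G_R$ is bounded, there are $\gamma,C>0$ with
$$
\mathscr LV_q\le-\gamma V_q,\qquad C^{-1}(1+\|x\|^q)\le V_q\le C(1+\|x\|^q).\tag{13}
$$
Lemma 1(b) completes the proof. ∎

*Proof of Corollary 1.* If $\xi$ is bounded, then $F$ satisfies Condition 1, and $c-\xi$ is a centre whenever $c$ is. With $y=\xi_t+z$ we have $z-(c-\xi_t)=y-c$. The bounded term $f(\xi_t)$ contributes $O(\|z\|^{-1})$ to the quotient in Definition 2. Hence $\Lambda(F)\le\Lambda(f)$, and Theorems 3 and 5(ii) apply to $F$.

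If $\Lambda(f)<0$, then for suitable $N$ and $c$ the function $N(\xi_t-c(t))$ decreases whenever it is large. Every drive trajectory is therefore bounded. ∎

For Theorem 4 we need two facts about a three-dimensional Bessel process $\varrho$ started at zero.

- **Time reversal** (Williams' theorem; Revuz and Yor, 1999, Chapter VII, Corollary 4.6). Let $W$ be a scalar Brownian motion started at $d>0$, and let $T$ be its hitting time of zero. Then $(W_{T-t})_{0\le t\le T}$ has the law of $\varrho$ run until its last visit to $d$.
- **Rate of escape** (a special case of Dvoretzky and Erdős, 1951). Almost surely, $\varrho_t\ge t^{1/4}$ for all large $t$.

*Proof of Theorem 4.* Put
$$
\mu=k^2/2-\lambda,\qquad X_t=kB_t-\mu t,\qquad T_a=\inf\{t:X_t=-a\},\qquad D=A-\lambda I.
$$
The eigenvalues of $D$ have nonpositive real parts, so $\|e^{Dt}\|\le C(1+t)^n$ for $t\ge0$.

Let $r_0>1$. The coefficients have linear growth, so there is no explosion. By Itô's formula, $y_t=e^{-X_t}x_t$ satisfies $\dot y_t=Dy_t+g_t$ up to time $\sigma$, where $g_t=e^{-X_t}(f(t,x_t)-Ax_t)$. Thus, for finite $t\le\sigma$,
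$$
y_t=e^{Dt}x_0+\int_0^te^{D(t-t')}g_{t'}\,dt',\qquad\|g_t\|\le b\,e^{-(1-\theta)X_t}\|y_t\|^\theta.\tag{14}
$$

**I: Stability at the critical gain.** Let $\mu=0$. We verify (9) by observing the solution at the times $T_a$, $a\ge1$. These times are finite and tend to infinity with $a$.

On $\{\sigma=\infty\}$, put $Y_a=e^{-a}\max_{t\le T_a}\|y_t\|$. Then $\|x_{T_a}\|\le Y_a$, and (14) gives
$$
Y_a\le Ce^{-a}(1+T_a)^nr_0+CI_aY_a^\theta,\qquad I_a=\int_0^{T_a}(1+T_a-t)^ne^{-(1-\theta)(X_t+a)}\,dt.
$$
Consequently, on this event,
$$
\|x_{T_a}\|\le\max\Big\{2Ce^{-a}(1+T_a)^nr_0,\ (2CI_a)^{1/(1-\theta)}\Big\}.\tag{15}
$$
The first entry tends to zero in probability, because $T_a$ has the law of $a^2T_1$. Time reversal of $B+a/k$ shows that $I_a$ is stochastically dominated by
$$
\int_0^\infty(1+t)^ne^{-(1-\theta)k\varrho_t}\,dt.
$$
This variable does not depend on $a$, and it is almost surely finite by the rate of escape.

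The right-hand side of (15) is therefore bounded in probability as $a\to\infty$. On the event in (9), the left-hand side tends to infinity. That event must then have probability zero. The argument applies to every initial time, so (1) is finite-time stable.

**II: A pathwise lower bound.** Now let $\mu$ be arbitrary, and define
$$
\kappa=\frac{n+2}{1-\theta},\qquad\rho_a=\inf\{t\ge0:X_t\le-a+\kappa\log(1+t)\},\qquad c_0=\frac{|\phi^*v|}2.
$$
Note that $\rho_a\le T_a$. We claim that there is $s_0>1/c_0$ such that, for $x_0=sv$ with $s>s_0$ and for $a=\log(s/s_0)$,
$$
\|x_t\|\ge c_0s\,e^{X_t}>1\qquad\text{for all finite }t\le\rho_a.\tag{16}
$$
In particular, $\tau\ge\rho_a$.

To prove this, fix a path and a finite $T\le\sigma\wedge\rho_a$. Put
$$
Z=\max_{t\le T}\frac{\|y_t\|}{s(1+t)^n},\qquad\varepsilon=bs_0^{\theta-1}.
$$
For $t\le T$ we have $e^{-(1-\theta)X_t}\le(s/s_0)^{1-\theta}(1+t)^{-n-2}$, and hence
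$$
\|g_t\|\le\varepsilon sZ^\theta(1+t)^{-2}.
$$
By (14), $Z\le C+C\varepsilon Z^\theta$. If $\varepsilon\le1$, it follows that $Z\le C_1$, with $C_1$ independent of $s$, $s_0$, $T$ and the path.

Since $\phi^*e^{Dt}=e^{\mathrm i\omega t}\phi^*$, formula (14) also gives
$$
\|y_t\|\ge|\phi^*y_t|\ge2c_0s-\varepsilon C_1^\theta s\ge c_0s,\qquad t\le T,
$$
once $s_0$ is large. Thus $\|x_t\|\ge c_0se^{X_t}\ge c_0s_0>1$ on $[0,T]$. If $\sigma$ were finite and at most $\rho_a$, taking $T=\sigma$ would give a contradiction. This proves (16).

**III: The three regimes.** If $\mu<0$, then $\inf_t\{X_t-\kappa\log(1+t)\}>-\infty$ almost surely. Hence $\mathbb P(\rho_a=\infty)\to1$ as $a\to\infty$. This proves (i) and shows that (1) is not finite-time stable.

Let $\mu=0$ and $a\ge1$, and suppose that $\mathbb E\rho_a<\infty$. Wald's identity gives $\mathbb EX_{\rho_a}=0$, so
$$
a=\kappa\,\mathbb E\log(1+\rho_a)\le\kappa\,\mathbb E\log(1+a^2T_1)\le2\kappa\log a+\kappa\,\mathbb E\log(1+T_1).
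$$
The last expectation is finite because $\mathbb P(T_1>t)=O(t^{-1/2})$. The inequality therefore fails for large $a$. Hence $\mathbb E\tau\ge\mathbb E\rho_a=\infty$ for large $s$, which together with Step I proves (ii).

If $\mu>0$, then $\mathbb E\rho_a\le\mathbb ET_a=a/\mu$. Wald's identity and Jensen's inequality give
$$
\mu\,\mathbb E\rho_a=a-\kappa\,\mathbb E\log(1+\rho_a)\ge a-\kappa\log(1+a/\mu).
$$
Thus $\liminf_{s\to\infty}\mathbb E\tau/\log s\ge1/\mu$. By Remark 1, Theorem 3 applies with every $\ell\in(\lambda,k^2/2)$. It gives finite-time stability and, as $\ell\downarrow\lambda$, the matching upper limit. ∎

### 5.3. Estimation of Control Energy

*Proof of Theorem 5.* (i) We have $\|u(x)\|=h(\|x\|)$. For $q<1-\nu$, Lemmas 2 and 3 give $\mathscr L\Phi_q\le-h^q$, and Lemma 1 gives the upper bound. For $f(x)=Lx$, inequality (10) and Lemma 3 give equality when $q<1-\nu$ and divergence otherwise.

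(ii) By (13), $\|u\|^q\le CV_q$. Lemma 1(a) then gives
$$
\mathbb E\mathcal E_q\le C\,\mathbb E\int_0^\tau V_q(t,x_t)\,dt\le\frac C\gamma V_q(0,x_0)\le C(1+\|x_0\|^q).
$$

(iii) Put $q_*=1-2\lambda/k^2=2\mu/k^2>0$. Finiteness for $q<q_*$ follows from (ii) and Remark 1. For $q\ge q_*$ and $x_0=sv$, inequality (16) gives
$$
\mathbb E\mathcal E_q\ge k^q(c_0s)^{q_*}\int_0^\infty\mathbb E\big[e^{q_*X_t}\mathbf 1_{\{t<\rho_a\}}\big]\,dt.
$$
The process $e^{q_*X_t}$ is the exponential martingale of $q_*kB_t$. Under the associated change of measure, $X$ has drift $-\mu+q_*k^2=\mu$. By Girsanov's theorem, the integrand is therefore at least
$$
\mathbb P\big(kB_{t'}+\mu t'>-a+\kappa\log(1+t')\text{ for all }t'\ge0\big).
$$
This probability does not depend on $t$, and it is positive for large $a$ because $\mu>0$. Hence $\mathbb E\mathcal E_q=\infty$ for large $s$. ∎

## 6. Concluding Remarks

Under Condition 1, the controller (2) fails only when the state escapes to infinity. In the one-sided Lipschitz class, we have determined the critical gain and, above it, the worst-case mean time and energy and the best exponential moment. For asymptotically linear systems in the sense of Condition 3, the spectrum of the linear part determines the critical gain, the leading term of the mean time in almost every direction, and the range of integrable energies.

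Two questions remain open. For general nonlinear drifts, we have proved only that $k^2>2\Lambda$ is sufficient, and it would be useful to make the criterion of Theorem 1 explicit for further classes. The additive constant in Theorem 3 is also not optimized. Its true size as $k\downarrow0$ would quantify the cost of controlling a chaotic system with weak noise.
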